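# Sharp Hölder exponents for the convergence of a sufficient descent conjugate gradient method for impulse noise removal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Gao and Wu proposed a PRP-type conjugate gradient method with a real parameter $r$ for impulse noise removal. They proved $\liminf\|g_k\|=0$ for objectives with a Lipschitz gradient and a bounded level set. We determine how much smoothness the same algorithm needs. For a continuously differentiable objective with a bounded level set, we prove $\lim\|g_k\|=0$ for every $r$ if the gradient has a local modulus of continuity $o(t^{1/3})$. If the objective is convex, $o(t^{1/5})$ suffices, and if $r=0$ no modulus is needed. For every $r\ne0$, there is a coercive function with a $1/3$-Hölder gradient on which the iterates converge to a nonstationary point. For every $r<0$, there is a convex example with a $1/5$-Hölder gradient. For $r\neq0$ and objectives bounded below with a $\nu$-Hölder gradient, $1/3<\nu\le1$, the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ has exact order $\varepsilon^{-4/(3\nu-1)}$. We also prove convergence for the denoising functional with the potentials $|t|^a$, $1<a\le2$, provided that some pixel is not a noise candidate.

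**KEYWORDS:** image processing, two-phase method, conjugate gradient method, global convergence, Hölder continuity, iteration complexity

**MSC2020:** 65K05 90C30 90C60

## INTRODUCTION

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase method of Chan et al [1] first marks a set $\mathscr N$ of noise candidates and then recomputes only those pixels. In the smooth version of the second phase [2], one minimizes

$$\mathscr F(u)=\sum_{i\in\mathscr N}\Big\{\sum_{j\in\mathscr V_i\setminus\mathscr N}\varphi(u_i-Y_j)+\frac12\sum_{j\in\mathscr V_i\cap\mathscr N}\varphi(u_i-u_j)\Big\}.\tag{1}$$

Here $\mathscr V_i$ is the set of horizontal and vertical neighbors of pixel $i$, $Y$ is the observed image, and $\varphi$ is an edge-preserving potential.

Conjugate gradient (CG) methods suit this large problem. Gao and Wu [3] introduced a Polak–Ribière–Polyak (PRP) type method which combines the projected direction of Cheng [4] with the CG parameter used by Liu et al [5]. That parameter contains a correction term with a weight $r$; terms of this kind go back to [6, 7]. The projection gives sufficient descent for every real $r$, including $r<0$. The main theorem of [3] states that $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous near it. This covers the Huber potential. It does not cover the potentials $|t|^a$, $1<a<2$, used in [1], whose derivatives are only Hölder continuous.

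The closest work without a Lipschitz condition is that of Li et al [8]. They start from the same CG parameter and truncate it, so that the angle between the direction and the negative gradient stays away from $\pi/2$. They then prove convergence for continuously differentiable functions under a Wolfe line search. For Lipschitz gradients, $O(\varepsilon^{-2})$ iteration bounds are known for CG methods with restarts [9, 10]. For $\nu$-Hölder gradients, gradient descent has the bound $O(\varepsilon^{-(1+\nu)/\nu})$ [11]. The method of [3] has neither truncation nor restarts, so these results do not apply to it. A smoothness threshold of a different kind, for the Hessian in the DFP method, was recently found in [12].

In this paper, we leave the algorithm of [3] unchanged and prove the following for continuously differentiable objectives.

- If the level set is bounded, then $\|g_k\|\to0$ when the gradient has a local modulus of continuity $o(t^{1/3})$, or $o(t^{1/5})$ for a convex objective. For $r=0$, continuity of the gradient suffices (Theorem 1).
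- The condition $o(t^{1/3})$ cannot be weakened to $O(t^{1/3})$ for any $r\ne0$. In the convex case, $o(t^{1/5})$ cannot be weakened to $O(t^{1/5})$ for any $r<0$ (Theorem 3).
- For $r\ne0$, and objectives bounded below with a $\nu$-Hölder gradient, $1/3<\nu\le1$, the worst-case iteration count has exact order $\varepsilon^{-4/(3\nu-1)}$ (Theorems 2 and 4).

Our argument builds on the idea of Gilbert and Nocedal [13] that short steps make a PRP-type method forget its previous direction. Here the correction term competes with that effect, and the exponents above mark the point at which it can prevail.

## ALGORITHM

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $g=\nabla f$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm.

**Algorithm 1** (Gao and Wu [3])

**Step 0.** Choose $x_0\in\mathbb R^n$, $r\in\mathbb R$, $0<\rho<1$, $\sigma>0$ and $\tau>0$. Put $k=0$.

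**Step 1.** Stop if $g_k=0$.

**Step 2.** Put $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k^\top d_{k-1}}{\|g_k\|^2}g_k\Big),\qquad \beta_k=\frac{g_k^\top y_{k-1}}{\|g_{k-1}\|^2}-r\,\frac{\|y_{k-1}\|^2g_k^\top d_{k-1}}{\|g_{k-1}\|^4}.\tag{2}$$

**Step 3.** Put $t_k=\min\{\tau\|g_k\|^2/\|d_k\|^2,1\}$. Let $\alpha_k$ be the largest $\alpha\in\{t_k,t_k\rho,t_k\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le f(x_k)-\sigma\alpha^2\|d_k\|^2.\tag{3}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

In [3], the left side of (3) is printed with a stray minus sign; the proofs there use (3). Line searches of this type are due to Grippo and Lucidi [14].

By (2), $g_k^\top d_k=-\|g_k\|^2$, so Step 3 is well defined. We write

$$s_k=\alpha_kd_k,\qquad q_k=\frac{\|d_k\|}{\|g_k\|},\qquad \eta_k=\frac{\|y_k\|}{\|g_k\|},\qquad m_k=\frac{y_k^\top d_k}{\|g_k\|^2}.$$

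The definitions give

$$q_k\ge1,\qquad |m_k|\le\eta_kq_k,\qquad \alpha_k\le\frac{\tau}{q_k^2},\qquad \|s_k\|\le\frac{\tau\|g_k\|}{q_k},\tag{4}$$

and (3) gives

$$\sigma\sum_{k=0}^{N-1}\|s_k\|^2\le f(x_0)-f(x_N).\tag{5}$$

## GLOBAL CONVERGENCE ANALYSIS

If the algorithm stops, it has found a stationary point. In statements about limits we therefore assume that it does not stop. Define

$$H_\nu(\bar x)=\limsup_{x,x'\to\bar x,\ x\ne x'}\frac{\|g(x')-g(x)\|}{\|x'-x\|^\nu},\qquad D(x',x)=f(x')-f(x)-g(x)^\top(x'-x).$$

Note that $H_\nu(\bar x)=0$ if $g$ has modulus of continuity $o(t^\nu)$ near $\bar x$. This holds, in particular, if $g$ is Hölder continuous near $\bar x$ with an exponent larger than $\nu$.

**Assumption 1** The level set $\Lambda=\{x:f(x)\le f(x_0)\}$ is bounded, and at least one of the following holds:

(a) $r=0$;

(b) $H_{1/3}=0$ on $\Lambda$;

(c) $f$ is convex and $H_{1/5}=0$ on $\Lambda$;

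(d) $f$ is convex and, for some constant $\Gamma$,

$$(g(x')-g(x))^\top(x'-x)\le\Gamma D(x',x)\qquad\text{for all }x,x'\in\Lambda.\tag{6}$$

The three lemmas below do not use this assumption.

**Lemma 1** *Let $g_k,g_{k+1}\ne0$ and $b_k=|\beta_{k+1}|\,\|g_k\|/\|g_{k+1}\|$. Then*

$$q_{k+1}^2\le1+b_k^2q_k^2,\tag{7}$$

$$b_k\le\eta_k+\frac{|r|\eta_k^2(1+|m_k|)}{1-\eta_k}\quad\text{if }\eta_k<1,\tag{8}$$

$$b_k\le\eta_k+2|r|(\eta_k^2+\eta_k^3q_k).\tag{9}$$

*Proof:* The vector in parentheses in the formula for $d_{k+1}$ is the orthogonal projection of $d_k$ onto $g_{k+1}^\perp$. Hence $\|d_{k+1}\|^2\le\|g_{k+1}\|^2+\beta_{k+1}^2\|d_k\|^2$, which is (7). By (2),

$$b_k\le\eta_k+|r|\eta_k^2\frac{|g_{k+1}^\top d_k|}{\|g_k\|\|g_{k+1}\|}.\tag{10}$$

Since $g_{k+1}^\top d_k=(m_k-1)\|g_k\|^2$ and $\|g_{k+1}\|\ge(1-\eta_k)\|g_k\|$, we obtain (8). If $\eta_k\le1/2$, then (9) follows from (8) and (4). If $\eta_k>1/2$, the fraction in (10) is at most $q_k\le2\eta_kq_k$, and (9) follows again. □

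**Lemma 2** *Let $c=\max\{1,1/\tau,\sigma/\rho\}$. For each $k$ there is a point $\xi_k$ with $\|\xi_k-x_k\|\le\|s_k\|/\rho$ and*

$$\frac{\|g_k\|}{q_k}\le\|g(\xi_k)-g_k\|+c\|s_k\|.$$

*Proof:* If $\alpha_k=t_k$, then $\|s_k\|=\min\{\tau/q_k,q_k\}\|g_k\|\ge\|g_k\|/(cq_k)$, and we take $\xi_k=x_k$. Otherwise $\alpha_k/\rho$ violates (3). The mean value theorem then gives a point $\xi_k$ between $x_k$ and $x_k+s_k/\rho$ with

$$(g(\xi_k)-g_k)^\top d_k>\|g_k\|^2-\sigma\rho^{-1}\alpha_k\|d_k\|^2.$$

Divide by $\|d_k\|$ and apply the Cauchy–Schwarz inequality. □

**Lemma 3** *Let $\bar x$ be an accumulation point of $\{x_k\}$ with $g(\bar x)\ne0$. Then $s_k\to0$, and there is an infinite index set $\mathcal K$ along which $x_k\to\bar x$ and*

$$\liminf_{k\in\mathcal K}\,|r|\eta_k^2|m_k|\ge1.\tag{11}$$

*Proof:* The values $f(x_k)$ decrease to $f(\bar x)$, so $s_k\to0$ by (5). Suppose that no such set $\mathcal K$ exists. Then there are $\theta_0\in(0,1)$ and a closed ball $B$ with center $\bar x$ and radius $2R>0$ such that $|r|\eta_k^2|m_k|\le\theta_0$ for all large $k$ in $I=\{k:x_k\in B\}$. Put $\gamma=\|g(\bar x)\|$, and shrink $B$ so that $\gamma/2\le\|g\|\le2\gamma$ on $B$.

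The gradient is uniformly continuous on bounded sets. Hence $\eta_k\to0$ along $I$, and Lemma 2 shows that $q_k\to\infty$ along $I$. Fix $\theta\in(\theta_0,1)$. By (7) and (8), all large $k\in I$ satisfy

$$q_{k+1}\le\theta q_k,\qquad q_k\ge\frac{4\tau\gamma}{(1-\theta)R}.\tag{12}$$

Choose $j$ so large that (12) holds for all $k\in I$ with $k\ge j$, and such that $\|x_j-\bar x\|<R$. Since $q_k\ge1$, the first inequality in (12) prevents the iterates from staying in $B$ forever. Thus there is $l\ge j$ with $x_j,\dots,x_l\in B$ and $x_{l+1}\notin B$. For $j\le k\le l$ we have $q_k\ge\theta^{k-l}q_l$. By (4) and (12),

$$\|x_{l+1}-x_j\|\le\sum_{k=j}^l\frac{2\tau\gamma}{q_k}\le\frac{2\tau\gamma}{(1-\theta)q_l}\le\frac R2.$$

So $x_{l+1}\in B$, a contradiction. □

**Theorem 1** *Let $\bar x$ be an accumulation point of the sequence generated by Algorithm 1.*

*(a) If $r=0$, then $g(\bar x)=0$.*

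*(b) If $H_{1/3}(\bar x)<\infty$, then $\|g(\bar x)\|^2\le|r|\,\tau\,H_{1/3}(\bar x)^3$.*

*(c) If $f$ is convex and $H_{1/5}(\bar x)<\infty$, then $\|g(\bar x)\|^2\le|r|\big(6\tau H_{1/5}(\bar x)^5\big)^{1/2}$.*

*(d) If $f$ is convex and satisfies (6), then $g(\bar x)=0$.*

*In particular, if Assumption 1 holds, then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof:* Suppose that $g(\bar x)\ne0$, and let $k$ be large in the set $\mathcal K$ of Lemma 3.

(a) If $r=0$, then (11) is impossible.

(b) Let $H>H_{1/3}(\bar x)$. By (4), $\|y_k\|^3\le H^3\|s_k\|\le\tau H^3\|g_k\|/q_k$. Therefore

$$\eta_k^2|m_k|\le\eta_k^3q_k\le\tau H^3/\|g_k\|^2.$$

Apply (11) and let $H$ decrease to $H_{1/3}(\bar x)$.

(c) Since $f(x_{k+1})\le f(x_k)$, we have

$$D(x_{k+1},x_k)\le\alpha_k\|g_k\|^2\le\tau\|g_k\|^2/q_k^2.\tag{13}$$

We bound the left side from below by the standard cocoercivity argument. Let $H>H_{1/5}(\bar x)$. By (11), $y_k\ne0$. Put $t=(\|y_k\|/H)^5\le\|s_k\|$ and $x'=x_{k+1}-ty_k/\|y_k\|$. The function $D(\cdot,x_k)$ is nonnegative. Its gradient equals $y_k$ at $x_{k+1}$ and is $1/5$-Hölder with constant $H$ near $\bar x$. Hence

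$$0\le D(x',x_k)\le D(x_{k+1},x_k)-t\|y_k\|+\tfrac56Ht^{6/5}=D(x_{k+1},x_k)-\frac{\|y_k\|^6}{6H^5}.$$

Together with (13), this gives $\eta_k^3q_k\le(6\tau H^5)^{1/2}/\|g_k\|^2$. We conclude as in (b).

(d) Convexity, (6) and (13) give $0\le y_k^\top s_k\le\Gamma\alpha_k\|g_k\|^2$, that is, $0\le m_k\le\Gamma$. Since $\eta_k\to0$ along $\mathcal K$, this contradicts (11).

Under Assumption 1, the iterates lie in the compact set $\Lambda$ and every accumulation point is stationary. Hence $g_k\to0$. □

**Remark 1** The hypotheses of [3, Theorem 1] imply Assumption 1(b), so that theorem is a special case of Theorem 1. The proof in [3] rests on the bound $\|d_k\|\le C\|g_k\|$, which it derives from the Lipschitz condition. No such bound is assumed or enforced here.

**Corollary 1** *Let $\varphi(t)=|t|^a$ with $1<a\le2$, and suppose that some pixel lies outside $\mathscr N$. For every $r$ and every starting point, Algorithm 1 applied to (1) stops at, or converges to, the unique minimizer of $\mathscr F$.*

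*Proof:* The function $\mathscr F$ is a positive combination of terms $\varphi((Au-b)_l)$, for a matrix $A$ and a vector $b$. If $Au=0$, then $u$ is constant on each connected component of $\mathscr N$ and vanishes at each pixel with a neighbor outside $\mathscr N$. The pixel grid is connected, so $u=0$. Thus $\mathscr F$ is strictly convex and coercive.

For $t'\ne t$, consider

$$\frac{(\varphi'(t')-\varphi'(t))(t'-t)}{\varphi(t')-\varphi(t)-\varphi'(t)(t'-t)}.$$

This ratio is unchanged when $(t,t')$ is multiplied by a nonzero number, and it equals $a$ for $t=0$. For $t=1$, it is continuous in $t'\ne1$, tends to $2$ as $t'\to1$, and tends to $a$ as $|t'|\to\infty$. It is therefore bounded. Summing over the terms of $\mathscr F$ gives (6). By Theorem 1, the minimizer is the only accumulation point of the bounded sequence of iterates. □

We next count iterations. Let $N_\varepsilon$ be the first index $k$ with $\|g_k\|\le\varepsilon$.

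**Theorem 2** *Suppose that $f(x_0)-\inf f\le\Delta$ and that $\|g(x')-g(x)\|\le H\|x'-x\|^\nu$ on $\mathbb R^n$, where $H>0$. Let $1/3<\nu\le1$ if $r\ne0$, and $0<\nu\le1$ if $r=0$. Put*

$$h=\min\Big\{\rho\Big(\frac{\varepsilon}{8(1+|r|)H}\Big)^{1/\nu},\ \frac{\varepsilon}{4c},\ \Big(\frac{\varepsilon^2}{16|r|\tau H^3}\Big)^{1/(3\nu-1)}\Big\},$$

*where the last entry is omitted if $r=0$. Then*

$$N_\varepsilon\le1+\frac{3\Delta}{\sigma h^2}.$$

*As $\varepsilon\to0$, this bound is $O(\varepsilon^{-4/(3\nu-1)})$ if $r\ne0$, and $O(\varepsilon^{-2/\nu})$ if $r=0$.*

*Proof:* Suppose that $\|g_k\|>\varepsilon$ for $0\le k\le N-1$. For $k\le N-2$, put $\zeta_k=\|s_k\|/h$. The definition of $h$ gives $\eta_k\le\zeta_k^\nu/(8(1+|r|))$, and hence $2|r|\eta_k^2\le\zeta_k^{2\nu}/8$. If $r\ne0$, the last inequality in (4) also gives

$$2|r|\eta_k^3q_k\le\frac{2|r|\tau H^3\|s_k\|^{3\nu-1}}{\|g_k\|^2}\le\frac{\zeta_k^{3\nu-1}}8.$$

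These powers of $\zeta_k$ have exponents in $(0,2]$. By (9), $b_k\le\frac12\max\{1,\zeta_k^2\}$.

If $\zeta_k\le1$, Lemma 2 gives $\varepsilon/q_k\le H(h/\rho)^\nu+ch<\varepsilon/2$. Thus $q_k>2$, and (7) yields $q_{k+1}^2\le q_k^2/2$.

If $\zeta_k>1$, then (7) yields $q_{k+1}^2\le2\zeta_k^4q_k^2$, and $\log_2(2\zeta_k^4)\le1+3(\zeta_k^2-1)$.

In both cases,

$$\log_2q_{k+1}^2-\log_2q_k^2\le3\zeta_k^2-1.$$

Sum over $k\le N-2$ and use $q_0=1\le q_{N-1}$ and (5). This gives $N-1\le3\Delta/(\sigma h^2)$. The stated orders follow because $1/\nu\ge1$, and $2/(3\nu-1)\ge1/\nu$ for $1/3<\nu\le1$. □

## WORST-CASE PERFORMANCE

In this section, we show that the exponents above are sharp. We fix $r\ne0$ and arbitrary admissible $\rho,\sigma,\tau$. As is usual for such examples [12, 15], we prescribe the iterates first and construct the objective afterwards. All examples are in $\mathbb R^2$, and cube roots are real.

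We use Whitney's extension theorem in the following form [16, Chapter VI, Theorem 4]. Let $0<\nu\le1$ and let $E\subset\mathbb R^2$ be closed. Suppose that $f_E:E\to\mathbb R$ and $g_E:E\to\mathbb R^2$ are bounded by $M$ and that, for all $x,x'\in E$,

$$\begin{aligned}\|g_E(x')-g_E(x)\|&\le M\|x'-x\|^\nu,\\ |f_E(x')-f_E(x)-g_E(x)^\top(x'-x)|&\le M\|x'-x\|^{1+\nu}.\end{aligned}\tag{14}$$

Then some $F\in C^1(\mathbb R^2)$ satisfies $F=f_E$ and $\nabla F=g_E$ on $E$. Moreover, $|F|\le C_\nu M$, and $\nabla F$ is $\nu$-Hölder with constant $C_\nu M$, where $C_\nu$ depends only on $\nu$.

To make a function coercive, we add $\operatorname{dist}(x,B)^{1+\nu}$, where $B$ is a disc containing the prescribed points in its interior. This term is convex, vanishes on $B$, and has a $\nu$-Hölder gradient with constant at most $4$.

**Lemma 4** *There is $P_0$, depending only on $r$, with the following property. Let*

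$$g_k=(1,v),\qquad d_k=(-1-pv,\ p-v),\qquad |v|\le0.01,\quad|p|\ge P_0,$$

*and let $1/4\le|\kappa|\le4$. Then there is $u$ with $|u-\kappa^{1/3}|\le0.01$ such that, for $v'=v-u(rp)^{-1/3}$ and $g_{k+1}=(1,v')$, formula (2) gives*

$$d_{k+1}=(-1-p'v',\ p'-v'),\qquad p'=\kappa p.$$

*Proof:* Put $\delta=v'-v$ and $G=1+v^2$. The line $g_{k+1}^\perp$ is spanned by $(-v',1)$. Thus (2) gives a vector of the stated form, with

$$p'=\Big[\frac{v'\delta}{G}-\frac{r\delta^2\big(\delta(p-v)-G\big)}{G^2}\Big]\,\frac{\delta+p(1+vv')}{1+v'^2}.$$

For $\delta=-u(rp)^{-1/3}$ we have $-r\delta^3p=u^3$. Hence $p'/p\to u^3/G^2$ as $|p|\to\infty$, uniformly for $|u|\le2$ and $|v|\le0.01$.

At $u=\kappa^{1/3}\pm0.01$, we have $\pm(u^3-\kappa)>0.01$ and $|u^3/G^2-u^3|<0.001$. For large $|p|$, the continuous function $p'/p-\kappa$ therefore changes sign between these two values of $u$. □

We now construct gradients and directions which obey (2). Fix $P\ge\max\{P_0,100,\sqrt\tau\}$ so large that $16|rP|^{-1/3}\le0.01$ and $P^{2/3}>2|r|^{1/3}$. Put

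$$g_0=-d_0=(0,-1/P),\qquad g_1=(1,0).$$

Then $\beta_1=P^2$ and $d_1=(-1,P)$. This has the form in Lemma 4, with $v_1=0$ and $p_1=P$. We apply that lemma repeatedly to obtain

$$g_k=(1,v_k),\qquad d_k=(-1-p_kv_k,\ p_k-v_k),\qquad q_k^2=1+p_k^2\qquad(k\ge1).$$

The numbers $p_k$ depend on a parameter $K\in\{1,2,\dots\}\cup\{\infty\}$. We take $p_k=2^{k-1}P$ for $1\le k\le K$. If $K$ is finite, put $Q=p_K$ and continue in blocks

$$(p_k,p_{k+1},p_{k+2})=(Q,Q,-\lambda Q),\qquad k=K,K+3,\dots,$$

where $\lambda\in\{2,4\}$ is chosen separately for each block.

The ratios $\kappa$ in a block are $1$, $-\lambda$ and $-1/\lambda$. By Lemma 4,

$$v_{k+3}-v_k=-(rQ)^{-1/3}\big(1-\lambda^{1/3}+\lambda^{-2/3}+e_k\big),\qquad|e_k|\le0.03.$$

The last factor lies in $(0.3,0.5)$ for $\lambda=2$ and in $(-0.3,-0.1)$ for $\lambda=4$. We choose $\lambda$ so that $(v_{k+3}-v_k)(v_k-v_K)\le0$. Then $|v_k-v_K|\le|rQ|^{-1/3}$ at the start of each block.

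Each single increment satisfies $|v_{k+1}-v_k|\le2|rp_k|^{-1/3}$. Hence $|v_k-v_K|\le5|rQ|^{-1/3}$ for all $k\ge K$. Summing a geometric series over the indices below $K$, and using $|p_j|\le4Q$ for $j\ge K$, we obtain

$$|v_k-v_j|\le16|rp_j|^{-1/3}\qquad(1\le j<k).\tag{15}$$

These estimates hold at each stage of the construction. Taking $j=1$ gives $|v_k|\le0.01$, so Lemma 4 remains applicable and the construction continues indefinitely.

**Lemma 5** *For these gradients and directions, put $x_0=0$, $f_0=0$ and*

$$s_k=t_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k-\sigma\|s_k\|^2.$$

*There is $C$, depending only on $r,\sigma,\tau$, such that for $0\le j<k$ and $l\in\{j,k\}$,*

$$\sum_{i=j}^{k-1}\|s_i\|\le4\|x_k-x_j\|,\tag{16}$$

$$\|g_k-g_j\|\le C\|s_j\|^{1/3},\qquad|f_k-f_j-g_l^\top(x_k-x_j)|\le C\|s_j\|^{1/3}\|x_k-x_j\|.\tag{17}$$

*Moreover, $\|s_k\|\le C/|p_k|$ for $k\ge1$. If $K$ is finite, then $\|s_k\|\ge1/(CQ)$ for all $k\geq0$.*

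*Proof:* We have $s_0=(0,t_0/P)$ with $t_0=\min\{\tau,1\}$. For $k\ge1$, we have $t_k=\tau/(1+p_k^2)$. Thus $\|s_k\|$ is within one percent of $\tau/|p_k|$, and the second coordinate of $s_k$ is within one percent of $\tau/p_k$. This proves the last two assertions.

Inequality (16) is trivial for $k=j+1$. Let $j\ge1$ and $k\ge j+2$. Let $S_+$ and $S_-$ be the sums of $\tau/|p_i|$ over $j\le i<k$ with $p_i>0$ and $p_i<0$, respectively. Consecutive negative terms $p_i$ are separated by two positive ones, so this range has at least as many positive terms as negative terms. If negative terms occur, each contributes at most $\tau/(2Q)$, while each positive term contributes at least $\tau/Q$. Therefore $S_+\ge2S_-$, and

$$\sum_{i=j}^{k-1}\|s_i\|\le1.01(S_++S_-)\le4(0.99S_+-1.01S_-).$$

The right side is at most four times the second coordinate of $x_k-x_j$. The same bound holds for the single step $s_1$, since $p_1>0$. Adding $s_0=(0,t_0/P)$ preserves it. This proves (16).

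The first inequality in (17) follows from (15) if $j\ge1$. For $j=0$, it holds because the gradients are bounded and $\|s_0\|$ is a fixed constant.

For the second inequality, write

$$f_k-f_j-g_l^\top(x_k-x_j)=\sum_{i=j}^{k-1}\Big(-\sigma\|s_i\|^2-g_i^\top s_i+(g_i-g_l)^\top s_i\Big).$$

Here $-g_i^\top s_i$ equals $\|s_i\|^2/\tau$ for $i\ge1$, and $\|s_0\|^2/t_0$ for $i=0$. For $i\ge j$, both $\|s_i\|$ and $\|g_i-g_l\|$ are at most a constant times $\|s_j\|^{1/3}$. Each summand is thus bounded in absolute value by a constant times $\|s_j\|^{1/3}\|s_i\|$. Now apply (16). □

**Theorem 3** *Let $\rho\in(0,1)$ and $\sigma,\tau>0$ be arbitrary.*

*(i) For every $r\ne0$, there are a coercive function $f\in C^1(\mathbb R^2)$ with a $1/3$-Hölder gradient and a starting point from which Algorithm 1 converges to a point $\bar x$ with $g(\bar x)\ne0$.*

*(ii) For every $r<0$, the same happens for a coercive convex function with a $1/5$-Hölder gradient.*

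*Proof:* In both parts we take $K=\infty$. By (15), $v_k$ converges to some $\bar v$.

(i) The steps in Lemma 5 decrease geometrically, so $x_k\to\bar x$ and $f_k\to\bar f$. The points $x_k$ and $\bar x$ are distinct by (16). By (16) and (17), the data $(x_k,f_k,g_k)$ satisfy (14) with $\nu=1/3$. By continuity, this remains true after adding $(\bar x,\bar f,(1,\bar v))$. Extend the data and add the coercive term to obtain $f$.

Start Algorithm 1 at $x_0$. By induction, it computes the directions $d_k$ and accepts each first trial step $t_k$, since (3) holds with equality. Thus $x_k\to\bar x$ and $g(\bar x)=(1,\bar v)\ne0$.

(ii) We keep $g_k$ and $d_k$, but choose different steps. Let $\alpha_k$ be the largest trial step $\alpha=t_k\rho^i$ with $\sigma\alpha\|d_k\|^2<\|g_k\|^2$. Then $\sigma\alpha_0<1$. For $k\ge1$, we have $\alpha_k=\tau'/(1+p_k^2)$, where $\tau'$ is the largest number $\tau\rho^i$, $i\geq0$, with $\sigma\tau'<1$.

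Put $x_0=(0,-\alpha_0/P)$ and $x_{k+1}=x_k+\alpha_kd_k$. Then $x_1=0$, and $x_k$ converges to some $\bar x$. The second coordinate $z_k$ of $x_k$ satisfies $z_{k+1}-z_k=\alpha_k(p_k-v_k)>0$ for $k\ge1$.

Since $r<0$, Lemma 4 shows that $\delta_k=v_{k+1}-v_k$ lies between $|rp_k|^{-1/3}$ and $2|rp_k|^{-1/3}$. The choice of $P$ gives $\delta_k(p_k-v_k)>1$. Hence

$$\omega_k=(1-\sigma\tau')\alpha_k/\delta_k<z_{k+1}-z_k\qquad(k\ge1).$$

With $\chi(t)=\min\{\max\{t,0\},1\}$, define $\psi$ and $F$ by

$$\psi(0)=0,\qquad\psi'(z)=\sum_{k\ge1}\delta_k\,\chi\Big(\frac{z-z_{k+1}+\omega_k}{\omega_k}\Big),\qquad F(w,z)=w+\psi(z).$$

The function $F$ is convex and has a bounded gradient. Up to constant factors, $\delta_k$ is $2^{-k/3}$ and $\omega_k$ is $2^{-5k/3}$. Therefore, with $t=|z'-z|$,

$$|\psi'(z')-\psi'(z)|\le C\sum_{k\ge1}2^{-k/3}\min\{1,2^{5k/3}t\}\le C't^{1/5},$$

as one sees by splitting the sum where $2^{5k/3}t=1$. For $k\ge1$, we have $\nabla F(x_k)=g_k$ and

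$$F(x_{k+1})-F(x_k)-\alpha_kg_k^\top d_k=\tfrac12\delta_k\omega_k=\tfrac12(1-\sigma\tau')\alpha_k.\tag{18}$$

It remains to fit the first step. Put $e=\alpha_0(1-\sigma\alpha_0)/P^2>0$ and $\ell(w,z)=-e-z/P$, so that $\nabla\ell=g_0$. Then

$$(\ell-F)(x_0)=\sigma\alpha_0^2/P^2>0,\qquad(F-\ell)(x_1)=e.$$

By (18), the increment of $F-\ell$ from $x_k$ to $x_{k+1}$, $k\geq1$, is at least

$$\alpha_k\big((p_k-v_k)/P-1-v_k^2\big)\ge0.$$

Indeed, this expression vanishes for $k=1$, and $p_k\ge2P$ for $k\ge2$. Thus $F-\ell\ge e$ at $x_1,x_2,\dots$ and at $\bar x$.

Let $\vartheta=\frac12\min\{e,\sigma\alpha_0^2/P^2\}$. Put $\Phi(t)=|t|$ for $|t|\ge\vartheta$, and $\Phi(t)=(t^2+\vartheta^2)/(2\vartheta)$ otherwise. With a disc $B$ containing $\bar x$ and all $x_k$ in its interior, define

$$f=\tfrac12\big(F+\ell+\Phi(F-\ell)\big)+\operatorname{dist}(\cdot,B)^{6/5}.$$

The map $(a,b)\mapsto a+b+\Phi(a-b)$ is convex and nondecreasing in each variable, so $f$ is convex. It is coercive because $f\ge\ell+\operatorname{dist}(\cdot,B)^{6/5}$. Its gradient is $1/5$-Hölder because $\Phi'(F-\ell)$ is bounded and Lipschitz, while $\nabla F$ is bounded and $1/5$-Hölder. Finally, $f=\ell$ near $x_0$, and $f=F$ near $\bar x$ and near each $x_k$ with $k\ge1$. Hence $g(x_k)=g_k$ for all $k$.

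We check the line search. Condition (3) is equivalent to

$$D(x_k+\alpha d_k,x_k)\le\alpha\big(\|g_k\|^2-\sigma\alpha\|d_k\|^2\big).$$

At $\alpha=\alpha_0$, $k=0$, both sides equal $e$. For $k\ge1$ and $\alpha=\alpha_k$, the left side is given by (18), and the right side is $(1-\sigma\tau')\alpha_k\|g_k\|^2$, which is larger. So $\alpha_k$ satisfies (3).

For any larger trial step, the right side is nonpositive, while convexity makes the left side at least $D(x_{k+1},x_k)>0$. All larger trial steps are therefore rejected. Algorithm 1 generates $\{x_k\}$, and $g(\bar x)=(1,\bar v)\ne0$. □

**Theorem 4** *Let $r\ne0$ and $1/3<\nu\le1$. There are constants $H$ and $\Delta$, depending only on $\nu,r,\sigma,\tau$, with the following property. For every $\varepsilon\in(0,1]$, some coercive function on $\mathbb R^2$ and some starting point satisfy the hypotheses of Theorem 2 with these constants, and*

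$$N_\varepsilon\ge\varepsilon^{-4/(3\nu-1)}.$$

*Proof:* In this proof, $C$ denotes constants depending only on $\nu,r,\sigma,\tau$. Put $Q_*=\varepsilon^{-3(1-\nu)/(3\nu-1)}\ge1$. Take the smallest $K$ with $Q=2^{K-1}P\ge Q_*$, so that $Q\le2PQ_*$. Set

$$\mu=2P\varepsilon,\qquad N=K+\lceil Q^2/\varepsilon^2\rceil.$$

We rescale the data of Lemma 5 to

$$(\mu x_k,\ \mu^2f_k,\ \mu g_k),\qquad0\le k\le N.$$

This multiplies $d_k$ by $\mu$, leaves $\beta_k$ and $t_k$ unchanged, and preserves equality in (3).

By (16), (17) and $\|s_j\|\ge1/(CQ)$, the rescaled data satisfy (14) with a constant at most

$$C\mu^{1-\nu}\max_j\|s_j\|^{1/3-\nu}\le C\varepsilon^{1-\nu}Q_*^{\nu-1/3}=C.$$

The gradients $\mu g_k$ are bounded by $4P$. The values are bounded because

$$\mu^2|f_k|\le C\varepsilon^2\big(1+(N-K)/Q^2\big)\le C.$$

Extend the data and add the coercive term. The resulting function has a Hölder constant $H$ and an initial gap at most $\Delta$, both independent of $\varepsilon$.

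Started at $\mu x_0$, Algorithm 1 generates $\mu x_k$ for $k\le N$. At these points $\|\mu g_k\|\ge\mu/P>\varepsilon$. Therefore

$$N_\varepsilon>N\ge Q_*^2/\varepsilon^2=\varepsilon^{-4/(3\nu-1)}.\qquad\square$$

**Remark 2** For $1/3<\nu<1$, we have $4/(3\nu-1)>2/\nu$. By Theorems 2 and 4, every nonzero $r$ then has a strictly worse worst-case order than $r=0$. For $\nu=1$, both exponents equal $2$. These bounds describe Algorithm 1 itself; they do not improve on the gradient descent bound of [11].

## CONCLUSION

We have replaced the Lipschitz hypothesis in the convergence theorem of Gao and Wu by conditions with sharp Hölder exponents. When the level set is bounded and $r\ne0$, the gradients tend to zero for every exponent above $1/3$, and the method can fail at $1/3$. For convex objectives and $r<0$, the threshold is $1/5$. For $r\ne0$ and $1/3<\nu\le1$, the worst-case iteration count on objectives bounded below has exact order $\varepsilon^{-4/(3\nu-1)}$. The convergence theory now also covers the power potentials of the two-phase method. One case remains open: for convex objectives and $r>0$, we have proved that the modulus $o(t^{1/5})$ is sufficient, but not that this exponent is optimal.
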